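\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{cite}
\usepackage[margin=2cm]{geometry}

\title{A Sharp Threshold on the Bits per Example\\ for Clustering Separated Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\cl}{\mathcal}
\newcommand{\scp}[2]{\langle #1, #2 \rangle}
\newcommand{\sign}{{\rm sign}\,}
\newcommand{\Id}{{\rm Id}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\maketitle

\begin{abstract}
Quantized Compressive K-Means (QCKM) estimates $K$ centroids in $\Rbb^n$ from sensors that each emit on the order of $nK$ bits about one example. We ask how many bits per example are needed when the sensors are arbitrary and share randomness, but receive no feedback. We consider equally weighted, $1$-sub-Gaussian clusters whose centroids are $\Delta$-separated and lie in a ball of radius $\cl O(\Delta)$, with $K\to\infty$ and $\log K=o(\min(n,\Delta^2))$. The goal is to locate all but a small fraction of the centroids, to within a small fraction of $\Delta$.

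We prove a sharp threshold at $b^*=(1+2n/\Delta^2)\log_2K$ bits per example. For any fixed $\eta>0$ and any message length between $(1+\eta)b^*$ and $n$, a total of $\Theta((1+n/\Delta^2)\,nK)$ bits, summed over all examples, is necessary and sufficient. Below $(1-\eta)b^*$, this total grows by a power of $K$. The QCKM sensor, with frequencies redrawn for each example, reaches the optimal total with $\cl O(b^*)$ bits per example. For Gaussian clusters with random centroids at a fixed signal-to-noise ratio, we also find the exact exponent of the sample complexity everywhere below the threshold. These results are information-theoretic: our decoders use exhaustive search.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Large datasets $X=\{x_i\in\Rbb^n\}_{i=1}^N$ are often collected by many small devices, for which acquiring and transmitting an example costs more than any later computation. The model learned from them can be far smaller than the data. In \textit{K-means clustering} it consists of $K$ centroids $\cl C=\{c_k\}_{k=1}^K$, \emph{i.e.}, $nK$ numbers, chosen to make the following sum small:
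\begin{equation}
\mathrm{SSE}(\cl C)=\sum_{i=1}^N\min_{1\leq k\leq K}\|x_i-c_k\|^2 .
\end{equation}

Compressive K-Means \cite{ckm} exploits this gap by averaging $m$ random Fourier features over the dataset. Schellekens and Jacques \cite{qckm} moved the compression into the sensor. In their Quantized Compressive K-Means (\texttt{QCKM}), an example is observed only through the $m$ bits
\begin{equation}
\label{eq:uq}
q(\scp{\omega_j}{x}+\xi_j),\quad 1\leq j\leq m,\qquad q(t):=\sign(\cos t),
\end{equation}
with random frequencies $\omega_j$ and uniform ditherings $\xi_j\in[0,2\pi]$. This is 1-bit \emph{universal quantization} \cite{boufounos}. Their experiments succeed with $m$ of order $nK$.

The aim stated in \cite{qckm} is a sensor that acquires no more information than the task requires. However, $nK$ bits is the size of the whole answer, and \texttt{QCKM} spends it on each example. This leaves a basic question open: \emph{how many bits must a sensor emit about one example, and how many bits must be collected in all, for clustering to be possible?} A sensor that knew the centroids could name the cluster of its example with $\log_2K$ bits, but the sensors have to act before any centroid is known.

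We answer this question for balanced mixtures of $1$-sub-Gaussian clusters with separation $\Delta$, in the regime where $K\to\infty$ and $\log K=o(\min(n,\Delta^2))$. The critical message length is
\begin{equation}
\label{eq:bstar}
b^*=\Big(1+\frac{2n}{\Delta^2}\Big)\log_2K .
\end{equation}
Suppose, for instance, that the separation and the norms of the centroids are both comparable to the cluster radius $\sqrt n$. Then $b^*=\Theta(\log K)$. Slightly above $b^*$, $\cl O(nK)$ bits \emph{for the entire dataset} are enough to locate $99\%$ of the centroids, with no logarithmic factor. Slightly below $b^*$, all sensors without feedback need $nK^{1+\Omega(1)}$ bits. For Gaussian clusters with random centroids we determine this power of $K$ exactly. It rises to $nK^{2+o(1)}$ at one bit per example. Unlike \texttt{QCKM}, our schemes redraw their randomness for each example and store the messages instead of pooling them.

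\paragraph{Outline:}
Sec.~\ref{sec:background} defines the model, and Sec.~\ref{sec:main} states the two main theorems. Sec.~\ref{sec:general} shows that any message which lets one \emph{classify} an example when the centroids are known also lets one \emph{learn} them, once a few bits of the form \eqref{eq:uq} are appended. Sec.~\ref{sec:tags} builds two such messages, one of which meets \eqref{eq:bstar}. Sec.~\ref{sec:lower} proves the lower bounds, and Sec.~\ref{sec:below} matches them below the threshold for random centroids. We conclude in Sec.~\ref{sec:conclusion}.

\paragraph{Related work:}
Guarantees for pooled sketches \cite{gribonval,asym} concern the sketch dimension. Computing only a random part of the sketch on each example is studied in \cite{chatalic}. Estimation from $b$ bits per example is well understood for one Gaussian mean or a discrete distribution \cite{zhang,braverman,han}, and non-adaptive 1-bit mean estimation was recently settled \cite{miao,lau}. For clustering, \cite{chenyang} treats two components with one bit per \emph{coordinate}, \cite{chang} gives a one-round private protocol based on a projection to $\cl O(\log K)$ dimensions, and \cite{cohenaddad} considers sites that each hold many examples. To our knowledge, neither the threshold \eqref{eq:bstar} for learning nor the exponent below it was known.

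The closest work in spirit is that of Romanov, Bendory and Ordentlich \cite{romanov}. For unquantized examples and random centroids, they relate the difficulty of learning a mixture to decoding over a Gaussian channel. Recognizing a \emph{known} random codeword from a compressed observation is classical \cite{westover,sanderovich}, and \eqref{eq:bstar} agrees with the low-rate limit of that problem. Here the centroids are unknown and are placed in the worst case.

We borrow several tools. The optimal sensor uses Wyner--Ziv binning \cite{wynerziv}, in the Poisson form of Li and Anantharam \cite{li}. The decoder is a tournament in the style of Birg\'e \cite{birge}. Hypercontractive lower bounds and random spherical filters are used for nearest neighbor search in \cite{motwani,alrw}.

\section{Background: Acquiring a mixture with $b$-bit sensors}
\label{sec:background}

Let $\cl G(\Delta,R)$ be the set of distributions of $x=\mu_k+z$, where the cluster $k$ is uniform in $\{1,\dots,K\}$ and
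\begin{equation}
\|\mu_k\|\leq R,\qquad \|\mu_k-\mu_l\|\geq\Delta\ \ (k\neq l),\qquad \Ebb\big[e^{\scp{u}{z}}\mid k\big]\leq e^{\|u\|^2/2}\ \ (u\in\Rbb^n).
\end{equation}
The law of $z$ is unknown and may depend on $k$. The standard Gaussian is one example. We use two standard consequences of the last condition. First, $\Pbb[\scp{z}{v}>t\|v\|]\leq e^{-t^2/2}$ for $t>0$. Second, $\Ebb e^{t\|z\|^2}\leq(1-2t)^{-n/2}$ for $0<t<\frac12$, so for any fixed $\nu>0$ we have $\|z\|^2\leq(1+\nu)n$ with probability tending to one as $n\to\infty$.

A \emph{$b$-bit protocol} has a random seed $W$, independent of the data and known to all parties. Sensor $i$ observes one example $x_i$, the $x_i$ being i.i.d., and emits $M_i=f_i(x_i,W)\in\{0,1\}^b$. The $f_i$ are arbitrary measurable functions. A decoder sees $M_1,\dots,M_N$ and $W$, and outputs $K$ points. No message depends on another one, \emph{i.e.}, there is no feedback.

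Fix $\epsilon\in(0,\frac14]$. The output is \emph{successful} if at least $(1-\epsilon)K$ of the $\mu_k$ have an output point within distance $\epsilon\Delta$. A successful output inside the ball of radius $R$ has an expected squared error of at most $n+\epsilon^2\Delta^2+4\epsilon R^2$ on a new example. We write $N^*(b)$ for the smallest $N$ such that some $b$-bit protocol succeeds with probability at least $2/3$ for every distribution in $\cl G(\Delta,R)$. The total number of acquired bits is then $bN^*(b)$.

\paragraph{Parameters:}
All limits are taken as $K\to\infty$. The parameters $n,\Delta,R,b$ may depend on $K$, and we assume
\begin{equation}
\label{eq:regime}
\ln K=o(n),\qquad \ln K=o(\Delta^2),\qquad R\geq\Delta .
\end{equation}
In particular, $\Delta$ may be much smaller than the cluster radius $\sqrt n$. We set
\[
r:=\frac{\Delta^2}{\Delta^2+2n},\qquad\text{so that}\qquad b^*=\frac{\log_2K}{r}=o(n).
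\]

\section{How many bits per example?}
\label{sec:main}

Our first result covers every configuration of centroids and every cluster shape in the model.

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:regime} and fix $\eta\in(0,1)$. There are an absolute constant $c>0$ and a constant $C=C(\epsilon,\eta)$ such that the following holds for $K$ large enough.
\begin{itemize}
\item[(i)] If $(1+\eta)b^*\leq b\leq n$, then
\[
c\,\frac{nK}{r}\ \leq\ bN^*(b)\ \leq\ C\,\frac{nK}{r}\,\ln\frac{2R}{\Delta}.
\]
\item[(ii)] If $1\leq b\leq(1-\eta)b^*$, then $\displaystyle bN^*(b)\geq K^{\eta^2/4}\,\frac{nK}{r}$.
\item[(iii)] If $700\,b^*\leq b\leq n$, the upper bound in (i) is attained by the sensor \eqref{eq:uq} with $b$ bits. Its frequencies $\omega_j\sim\cl N(0,\Id/(n+\Delta^2))$ and its ditherings are drawn independently for each example.
\end{itemize}
\end{theorem}

For the second result, fix $s>0$ and consider the \emph{random model}: the $\mu_k$ are i.i.d.\ $\cl N(0,s\,\Id)$ and $z\sim\cl N(0,\Id)$. We put $\Delta^2=2sn$, the typical squared distance between centroids, so that $r=s/(1+s)$. Let $N_{\rm rand}(b)$ be defined like $N^*(b)$, with the success probability also averaged over the centroids.

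\begin{theorem}
\label{thm:exp}
In the random model, suppose that $\ln K=o(n)$, $b\geq1$ and $b/\log_2K\to\beta\in[0,\infty)$. Then $N_{\rm rand}(b)=nK^{1+E(\beta)+o(1)}$, where, with $\beta_1:=\frac{(1+r)^2}{r(3+r)}$,
\begin{equation}
\label{eq:E}
E(\beta)=
\begin{cases}
1-\dfrac{2r\beta}{1+r}, & 0\leq\beta\leq\beta_1,\\[3mm]
\dfrac1r\Big(\sqrt{\beta(1-r)}-\sqrt{\beta-1}\Big)^2, & \beta_1\leq\beta\leq1/r,\\[3mm]
0, & \beta\geq1/r .
\end{cases}
\end{equation}
The upper bound is attained by a protocol that locates all $K$ centroids within $\epsilon\Delta$, with probability tending to one.
\end{theorem}

The function $E$ is continuous, and it first vanishes at the threshold $\beta=1/r$. A message as long as a cluster index still costs a factor $K^{E(1)}$, with $E(1)=1/(1+2s)$. This is the exponent $1/(2\varrho^2-1)$ of optimal data-dependent hashing \cite{alrw}, where $\varrho=\sqrt{1+s}$ is the ratio of the distance between examples of different clusters to the distance between examples of the same cluster.

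\section{Learning from general tags}
\label{sec:general}

We first ask: \emph{if a message identifies the cluster of an example for someone who knows the centroids, does it help someone who does not?} It does, because universal quantization lets the decoder check a guess. Set $\sigma^2:=n+\Delta^2$ and draw $\omega_j\sim\cl N(0,\Id/\sigma^2)$. As in \cite{qckm}, we correlate the bits with the first harmonic of $q$:
\begin{equation}
\label{eq:V}
V(c):=\sum_{j=1}^m q(\scp{\omega_j}{x}+\xi_j)\cos(\scp{\omega_j}{c}+\xi_j).
\end{equation}

\begin{lemma}
\label{lem:compare}
Let $a\in(0,1]$. Let $x,c,c'$ be fixed, with $\|x-c\|^2\leq2\sigma^2$, $\|c'-c\|\geq a\Delta$ and $\scp{x-c}{c'-c}\leq\frac14\|c'-c\|^2$. Then $\Pbb[V(c')\geq V(c)]\leq\exp(-a^2rm/750)$.
\end{lemma}
\begin{proof}
Let $\kappa(v):=e^{-\|v\|^2/2\sigma^2}$ and $y:=1-e^{-\|c'-c\|^2/4\sigma^2}$. Since $a\Delta\leq\sigma$, we have $y\geq a^2\Delta^2/(5\sigma^2)\geq a^2r/5$. The difference $V(c)-V(c')$ is a sum of $m$ independent copies of a variable $Z\in[-2,2]$. The first harmonic of $q$ is $\frac4\pi\cos$, and $\|x-c'\|^2\geq\|x-c\|^2+\frac12\|c'-c\|^2$. Averaging over $\xi$ and then over $\omega$ gives
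\[
\Ebb Z=\tfrac2\pi\big(\kappa(x-c)-\kappa(x-c')\big)\geq\tfrac{2}{\pi e}\,y,\qquad \Ebb Z^2=1-\kappa(c-c')\leq2y .
\]
Hence $\Ebb e^{-Z/17}\leq1-\frac1{17}\Ebb Z+\frac1{289}\Ebb Z^2\leq e^{-y/150}$, and Markov's inequality concludes.
\end{proof}

Fix a constant $\delta\in(0,\epsilon/16]$ and a $\delta\Delta$-net of the ball of radius $R$ with at most $(3R/(\delta\Delta))^n$ points. A \emph{candidate} is a $K$-tuple $\cl C$ of net points with pairwise distances at least $(1-2\delta)\Delta$. Rounding the true centroids gives a candidate $\cl C^*=(c_k^*)$ with $\|c^*_k-\mu_k\|\leq\delta\Delta$. If $x$ comes from cluster $k$, and $t>0$ and $v\in\Rbb^n$ are fixed with $t\|v\|\geq2\delta\Delta$, then
\begin{equation}
\label{eq:dir}
\Pbb\big[\scp{x-c_k^*}{v}>t\|v\|^2\big]\leq\Pbb\big[\scp{z}{v}>\tfrac t2\|v\|^2\big]\leq e^{-\delta^2\Delta^2/2}.
\end{equation}
By \eqref{eq:regime}, this probability is $o(1/K)$.

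A \emph{tag} is a randomized sensor together with a rule that, given the message, the seed and a candidate $\cl C$, selects one point of $\cl C$. The tag is \emph{reliable} if, for a random example from a random cluster $k$, the rule applied to $\cl C^*$ selects $c_k^*$ with probability $1-o(1)$. Nothing is required for the other candidates.

\begin{proposition}
\label{prop:learn}
Assume \eqref{eq:regime}. Let each sensor emit a reliable tag and $m$ further bits \eqref{eq:uq}, with all seeds independent, where $m\leq n$ and $rm\to\infty$. There is $C=C(\epsilon,\delta)$ such that, if
\[
N\geq C\,\frac{nK}{rm}\ln\frac{2R}{\Delta},
\]
then a decoder succeeds with probability $1-o(1)$.
\end{proposition}
\begin{proof}
Write $x_i=\mu_{k_i}+z_i$. Let $c_i(\cl C)$ be the point that the tag of $x_i$ selects in $\cl C$, and let $V_i$ be the function \eqref{eq:V} for $x_i$. Say that $\cl C'$ \emph{beats} $\cl C$ at $i$ if
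\[
\|c_i(\cl C')-c_i(\cl C)\|\geq\epsilon\Delta/2\qquad\text{and}\qquad V_i(c_i(\cl C'))>V_i(c_i(\cl C)).
\]
The decoder outputs a candidate minimizing $D(\cl C):=\max_{\cl C'}\#\{i:\cl C'\text{ beats }\cl C\text{ at }i\}$. We show that three events each have probability $1-o(1)$.

\emph{First event.} Call $i$ \emph{regular} if $c_i(\cl C^*)=c^*_{k_i}$ and $\|z_i\|\leq1.1\sqrt n$. In that case $\|x_i-c^*_{k_i}\|^2\leq2\sigma^2$. Each $i$ is regular with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ at most $\epsilon N/8$ indices are irregular.

\emph{Second event.} Call $i$ \emph{bad for} $\cl C$ if it is regular, $\|c_i(\cl C)-c^*_{k_i}\|\geq\epsilon\Delta/2$, and $\cl C^*$ does not beat $\cl C$ at $i$. Fix $\cl C$ and condition on $k_i$. Apply \eqref{eq:dir} with $t=\frac14$ to all vectors $v=c'-c^*_{k_i}$ with $c'\in\cl C$ and $\|v\|\geq\epsilon\Delta/2$. Then apply Lemma~\ref{lem:compare} with $a=\epsilon/2$, conditionally on $x_i$ and on the seed of its tag. This gives
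\[
\Pbb[i\text{ is bad for }\cl C]\leq Ke^{-\delta^2\Delta^2/2}+e^{-\epsilon^2rm/3000}\leq e^{-c_1rm}
\]
for some $c_1=c_1(\epsilon,\delta)>0$ and large $K$. Here we used $\ln K=o(\Delta^2)$, $rm\leq rn\leq\Delta^2/2$ and $rm\to\infty$. These events are independent over $i$. The probability that more than $\epsilon N/8$ indices are bad for $\cl C$ is therefore at most
\[
2^Ne^{-c_1rm\epsilon N/8}\leq e^{-c_1rm\epsilon N/16}.
\]
There are at most $(3R/(\delta\Delta))^{nK}$ candidates. So, for $C$ large enough, with probability $1-o(1)$ no candidate has more than $\epsilon N/8$ bad indices.

\emph{Third event.} By Hoeffding's inequality, every set of more than $\epsilon K$ clusters receives at least $3\epsilon N/4$ examples, except with probability $2^Ke^{-\epsilon^2N/8}$. This is $o(1)$ for $C$ large enough, since $N\geq CK\ln2$.

Assume all three events. If some $\cl C$ beats $\cl C^*$ at $i$, then $i$ is irregular or bad for $\cl C$. Thus $D(\cl C^*)\leq\epsilon N/4$. Now let $\cl C$ be unsuccessful. More than $\epsilon K$ centroids are then farther than $\epsilon\Delta$ from every point of $\cl C$, and each example $i$ from these clusters has $\|c_i(\cl C)-c^*_{k_i}\|\geq\epsilon\Delta/2$. So $\cl C^*$ beats $\cl C$ at such an $i$ unless it is irregular or bad for $\cl C$. Hence $D(\cl C)\geq\epsilon N/2>D(\cl C^*)$, and $\cl C$ is not the output.
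\end{proof}

The errors of the tag enter only for $\cl C^*$, so they play no part in the union bound over candidates. This is why a tag operating close to its limit still yields the optimal total number of bits.

\section{Scalar and vector universal quantization}
\label{sec:tags}

We now apply Prop.~\ref{prop:learn} to two tags. All the $o(1)$ terms below are uniform over $\cl G(\Delta,R)$.

\paragraph{The QCKM sensor:}
The first tag consists of more bits of the same kind.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Take $\delta=\epsilon/16\leq1/64$. The tag consists of $b_1=\lceil600\,b^*\rceil$ bits \eqref{eq:uq}, and it selects the point of $\cl C$ that maximizes the corresponding $V$. Let $x$ come from cluster $k$. By \eqref{eq:dir} with $t=\frac14$, with probability $1-o(1)$ the hypotheses of Lemma~\ref{lem:compare} hold for $c=c_k^*$ and all $c'=c_l^*$, $l\neq k$, with $a=31/32$. The error probability is thus at most
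\[
o(1)+K\exp\big(-\tfrac{600}{750}a^2\log_2K\big)\leq o(1)+K^{-0.08}.
\]
Prop.~\ref{prop:learn} applies with $m=b-b_1\geq b/8$.
\end{proof}

\paragraph{A tag at the threshold:}
Universal quantization locates $x$ in a cell and keeps only the last bit of the cell index. The optimal tag does the same in $\Rbb^n$, with random cells and a random hash of the index. Its quantization error is exactly Gaussian, so we need to know how much Gaussian noise a separated set tolerates.

A union bound over the competing centroids would double the term $2n/\Delta^2$ in \eqref{eq:bstar}. We avoid this loss by averaging over the clusters, in which case the regular simplex is the worst configuration. This is a Gaussian form of the Kneser--Poulsen monotonicity \cite{csikos}. We include a short proof by Slepian's interpolation \cite{slepian}.

\begin{lemma}
\label{lem:simplex}
Let $c_1,\dots,c_K\in\Rbb^n$ have pairwise distances at least $d>0$. Let $k$ be uniform and let $g\sim\cl N(0,\Id)$ be independent of $k$. Then $c_k$ is strictly the nearest of these points to $c_k+g$ with probability at least
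\[
\Pbb\Big[\tfrac{d}{\sqrt2}+Z_1>\max_{2\leq l\leq K}Z_l\Big],
\]
where the $Z_l$ are i.i.d.\ standard normal. This is $1-o(1)$ if $d^2\geq4(1+\nu)\ln K$ for a fixed $\nu>0$.
\end{lemma}
\begin{proof}
Let $\varphi$ be the density of $g$ and $\Sigma$ the Gram matrix of the $c_k$. The probability in question equals
\[
\frac1K\int\max_k\varphi(y-c_k)\,{\rm d}y=\frac1K\,\Ebb\max_ke^{U_k},\qquad U\sim\cl N\big(-\tfrac12{\rm diag}\,\Sigma,\ \Sigma\big).
\]
The claimed bound is the same quantity for the simplex with Gram matrix $\Sigma^0=\frac{d^2}2\Id_K$. Let $U^t$ be the Gaussian vector associated in this way with $\Sigma^0+t\Gamma$, where $\Gamma:=\Sigma-\Sigma^0$ and $0\leq t\leq1$. For $p\geq1$, the function $f(u):=(\sum_ke^{pu_k})^{1/p}$ satisfies $\sum_l\partial_{kl}f=\partial_kf$, and $\partial_{kl}f\leq0$ for $k\neq l$. Gaussian integration by parts gives
\[
\frac{\rm d}{{\rm d}t}\Ebb f(U^t)=\frac12\sum_{k,l}\Gamma_{kl}\,\Ebb\partial_{kl}f-\frac12\sum_k\Gamma_{kk}\,\Ebb\partial_kf
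=-\frac14\sum_{k\neq l}\big(\|c_k-c_l\|^2-d^2\big)\,\Ebb\partial_{kl}f\geq0 .
\]
Integrating in $t$ and letting $p\to\infty$ proves the bound. The last claim holds because $\max_lZ_l\leq\sqrt{2\ln K}$ with probability $1-o(1)$.
\end{proof}

\begin{proposition}
\label{prop:tag}
Assume \eqref{eq:regime}. Fix $\nu\in(0,1)$ and let $\delta=\min(\epsilon,\nu)/16$. There is a reliable tag with $b_1=\lceil(1+\nu)^7b^*\rceil$ bits.
\end{proposition}
\begin{proof}
Define $\tau$ by $\Delta^2/\tau^2=4(1+\nu)^4\ln K$, and let $\varphi_\tau$ be the density of $\cl N(0,\tau^2\Id)$. The seed is a Poisson process $(Y_j,T_j)$ on $\Rbb^n\times(0,\infty)$ with Lebesgue intensity, whose points carry independent uniform $b_1$-bit labels.

The sensor finds the point minimizing $T_j/\varphi_\tau(Y_j-x)$ and emits its label. Given $\cl C=(c_l)$, put $Q:=\frac1K\sum_l\varphi_\tau(\cdot-c_l)$. Among the points with the received label, the rule finds the one minimizing $T_j/Q(Y_j)$. It then selects the $c_l$ nearest to that $Y_j$.

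Given $x$, the pairs $(Y_j,T_j/\varphi_\tau(Y_j-x))$ form a Poisson process of intensity $\varphi_\tau(y-x)\,{\rm d}y\,{\rm d}t$. Hence the sensor's point is $Y=x+\tau g$, with $g\sim\cl N(0,\Id)$ independent of the example and its cluster. The value $S$ of the minimum is an independent exponential variable of mean one. Given $(x,Y,S)$, the other points form a Poisson process with Lebesgue intensity on $\{(y,t):t>S\varphi_\tau(y-x)\}$. Now take $\cl C=\cl C^*$, let $k$ be the cluster of $x$, and write $w:=x-c_k^*$.

\emph{The rule recovers $Y$.} It fails only if another point has the same label and satisfies $T_j/Q(Y_j)\leq S\varphi_\tau(Y-x)/Q(Y)$. Since $\int Q=1$ and $\Ebb S=1$, the expected number of such points given $(k,x,Y)$ is at most
\begin{equation}
\label{eq:match}
2^{-b_1}\frac{\varphi_\tau(Y-x)}{Q(Y)}\leq2^{-b_1}K\exp\Big(\frac{\|w\|^2}{2\tau^2}+\frac{\scp wg}{\tau}\Big).
\end{equation}
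With probability $1-o(1)$ we have
\[
\|w\|^2\leq(1+\nu)\|z\|^2+(1+\nu^{-1})\delta^2\Delta^2\leq(1+\nu)^2n+\nu\Delta^2/128,
\]
and then
\[
\ln K+\frac{\|w\|^2}{2\tau^2}\leq(1+\nu)^6\Big(1+\frac{2n}{\Delta^2}\Big)\ln K=(1+\nu)^6\,b^*\ln2 .
\]
Given such a $w$, the variable $\scp wg/\tau$ is centered Gaussian with variance $\cl O(b^*)$, so it is $o(b^*)$ in probability. The bound \eqref{eq:match} therefore tends to zero in probability, and $Y$ is recovered with probability $1-o(1)$.

\emph{The nearest point to $Y$ is $c_k^*$.} Let $v_l:=c_l^*-c_k^*$ for $l\neq k$. Since $(1-2\delta)^2\geq1/(1+\nu)$, the points $c_l^*/((1+\nu)\tau)$ have squared pairwise distances at least $4(1+\nu)\ln K$. We apply Lemma~\ref{lem:simplex} to them, and \eqref{eq:dir} with $t=\nu/4$ to the $v_l$. With probability $1-o(1)$, for all $l\neq k$,
\[
\scp{Y-c_k^*}{v_l}=\scp{\tau g}{v_l}+\scp w{v_l}<\Big(\frac1{2(1+\nu)}+\frac\nu4\Big)\|v_l\|^2\leq\frac12\|v_l\|^2 .
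\]
This says that $Y$ is closer to $c_k^*$ than to any other $c_l^*$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(i)]
Choose $\nu$ with $(1+\nu)^7=1+\eta/2$. The tag of Prop.~\ref{prop:tag} leaves $m=b-b_1\geq\eta b/5$ bits for large $K$. We have $m\leq n$ and $rm\geq\frac\eta5\log_2K\to\infty$, so Prop.~\ref{prop:learn} applies.
\end{proof}

\section{Limits of general sensors}
\label{sec:lower}

A successful decoder gains $\Omega(nK)$ nats of information about the centroids. We now show that a message which is too short to identify its cluster supplies only a polynomially small amount of it.

\begin{proposition}
\label{prop:lower}
Consider the random model with any $s>0$, possibly depending on $K$, and let $r=s/(1+s)$ and $\ln K=o(n)$. Suppose that, with probability at least $1/2$, a $b$-bit protocol places an output point within $0.4\sqrt{sn}$ of each of at least $K/2$ centroids. Then, for $K$ large enough and every $\theta\in(0,1]$,
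\begin{equation}
\label{eq:lower}
\frac{nK}{13N}\leq\min\Big\{rb\ln2,\ \ \frac{2^{2rb}-1}{K},\ \ \frac{2^{b\gamma(\theta)}}{\theta K^\theta}\Big\},\qquad\gamma(\theta):=\frac{r\theta(1+\theta)}{1+r\theta}.
\end{equation}
\end{proposition}
\begin{proof}
Write $\mu=(\mu_1,\dots,\mu_K)$. The unit ball has volume at most $(2\pi e/n)^{n/2}$. So a fixed ball of radius $0.4\sqrt{sn}$ contains $\mu_k$ with probability at most $(0.4\sqrt e)^n\leq e^{-0.4n}$. An output independent of $\mu$ would therefore meet the requirement with probability at most
\[
p_0:=2^K(Ke^{-0.4n})^{K/2}\leq e^{-nK/6}.
\]
The messages are independent given $(\mu,W)$, and $W$ is independent of $\mu$. By data processing,
\[
\frac{nK}{13}\leq\frac12\ln\frac1{p_0}-\ln2\leq I(\mu;M_1,\dots,M_N\mid W)\leq\sum_{i=1}^NI(\mu;M_i\mid W).
\]
It remains to bound $I:=I(\mu;f(x))$ by the minimum in \eqref{eq:lower}, for a fixed function $f$ with $2^b$ values.

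Let $p_j(y):=\Pbb[f(y+z)=j]$ and $\bar p_j:=\Ebb\,p_j(\mu_1)$, and discard the values $j$ with $\bar p_j=0$. Put $M:=f(\mu_1+z)$ and $L:=p_M(\mu_1)/\bar p_M$. The centroids $\mu_2,\dots,\mu_K$ are independent of $(\mu_1,M)$. Symmetry between the clusters, followed by Jensen's inequality over these centroids, gives
\begin{equation}
\label{eq:jensen}
I=\Ebb\ln\Big(\frac1K\sum_{l=1}^K\frac{p_M(\mu_l)}{\bar p_M}\Big)\leq\Ebb\ln\Big(1+\frac{L-1}K\Big).
\end{equation}
An example depends on $\mu$ only through its own centroid, so we also have $I\leq I(\mu_1;M)=\Ebb\ln L$.

We use Nelson's hypercontractive inequality \cite{nelson}: if $G,G'$ are jointly Gaussian standard vectors with cross-covariance $\sqrt r\,\Id$, then $\|\Ebb[h(G')\mid G]\|_{1+\theta}\leq\|h(G')\|_{1+r\theta}$. We apply it to $G=\mu_1/\sqrt s$, $G'=(\mu_1+z)/\sqrt{1+s}$ and the indicator of $\{M=j\}$. Since $0<\gamma(\theta)<1$, we obtain
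\[
\Ebb L^\theta=\sum_j\bar p_j^{\,-\theta}\,\Ebb\,p_j(\mu_1)^{1+\theta}\leq\sum_j\bar p_j^{\,\frac{1+\theta}{1+r\theta}-\theta}=\sum_j\bar p_j^{\,1-\gamma(\theta)}\leq2^{b\gamma(\theta)} .
\]
The first bound in \eqref{eq:lower} follows from $\Ebb\ln L\leq\theta^{-1}\ln\Ebb L^\theta$ as $\theta\to0$. The second follows from \eqref{eq:jensen}, $\ln(1+y)\leq y$ and $\gamma(1)\leq2r$. The third follows from \eqref{eq:jensen} and $\ln(1+y)\leq y^\theta/\theta$, applied to $y=L/K$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Use the random model with
\[
s=\Big(1+\big(\tfrac{\ln K}{n}\big)^{1/4}\Big)\frac{\Delta^2}{2n}.
\]
By the $\chi^2$ tail bounds and a union bound, with probability $1-o(1)$ the centroids are $\Delta$-separated and have norms at most $\Delta\leq R$. Also, $\epsilon\Delta\leq0.4\sqrt{sn}$. A protocol for $\cl G(\Delta,R)$ therefore satisfies \eqref{eq:lower}, with $r$ replaced by $r'=s/(1+s)=(1+o(1))r$. The first term of the minimum gives the lower bound in (i).

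For (ii), suppose first that $rb\leq1$. The second term is then $\cl O(rb/K)$, so $bN=\Omega(nK^2/r)$. If $rb>1$, take $\theta=\eta/2$ in the third term. We have $b\gamma(\theta)\leq(1+o(1))(1-\eta)\theta(1+\theta)\log_2K$ and
\[
\theta-(1-\eta)\theta(1+\theta)=\tfrac14(\eta^2+\eta^3).
\]
Thus $N\geq nK^{1+\eta^2/4}$ for large $K$, and we multiply by $b>1/r$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exp}]
For fixed $\theta$, \eqref{eq:lower} gives $N\geq nK^{1+\theta-\beta\gamma(\theta)-o(1)}$. If $\beta\leq\beta_1$, take $\theta=1$. If $\beta_1<\beta<1/r$, define $\theta\in(0,1)$ by $(1+r\theta)^2=\beta(1-r)/(\beta-1)$. In both cases $\theta-\beta\gamma(\theta)=E(\beta)$. If $\beta\geq1/r$, the first term of \eqref{eq:lower} gives $N\geq nK^{1-o(1)}$.
\end{proof}

\section{Clustering below the threshold}
\label{sec:below}

Below $b^*$ we no longer try to classify the examples. Each sensor points to a random direction that is correlated with its example, and the decoder looks for an excess of such directions around a centroid. One parity bit cancels the combined effect of the many clusters that are only weakly correlated with the tested point.

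\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:exp}]
We prove the following claim. \emph{If $0<\beta<1/r$ and $\liminf b/\log_2K>\beta$, then for every fixed small $\nu>0$, $nK^{1+E(\beta)+\cl O(\nu)}$ examples suffice to locate all centroids within $\epsilon\Delta$, with probability $1-o(1)$.}

Since $E$ is continuous, the claim gives the theorem whenever $b/\log_2K$ has a positive limit. It also covers a zero limit. Indeed, a 1-bit sensor can simulate a $b'$-bit one by reporting whether its message equals a uniform guess contained in the seed. The guess is right with probability $2^{-b'}$, independently of the example and of the original seed, so the simulation multiplies $N$ by at most $2^{b'+1}$. We take $b'=\lceil2\beta\log_2K\rceil$ and let $\beta\to0$.

\emph{The level.} Define
\[
a:=\frac{2\sqrt{r\beta}}{1+r}\quad\text{if }\beta\leq\beta_1,\qquad a:=\frac{\sqrt\beta-\sqrt{(1-r)(\beta-1)}}{\sqrt r}\quad\text{otherwise,}
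\]
and let $H(\rho):=(a-\rho\sqrt\beta)_+^2/(1-\rho^2)$ and $H_1:=H(\sqrt r)$. In both cases $\sqrt{r\beta}\leq a\leq\sqrt{\beta/r}$. The derivative of $(a-\rho\sqrt\beta)/\sqrt{1-\rho^2}$ has the sign of $\rho a-\sqrt\beta$, so $H$ is nonincreasing on $[-\sqrt r,\sqrt r]$. In the first case, $a^2-H_1=\beta/\beta_1\leq1$ and $1+2H_1-a^2=E(\beta)$. In the second, $a^2-H_1=1$ and $H_1=E(\beta)$. Therefore
\begin{equation}
\label{eq:dual}
\max\{1+2H_1-a^2,\ H_1\}=E(\beta).
\end{equation}

\emph{The sensor.} Let $\lambda:=\sqrt{2\ln K}$, and let $J=\nu\ln K+\cl O(1)$ be an odd integer. Each sensor has its own independent standard Gaussian vectors $g_j$, $1\leq j<2^{b-1}$, and $g'_1,\dots,g'_J$. It emits the first $j$ such that
\[
\scp{g_j}{x}/\|x\|\in[\lambda\sqrt\beta,\ \lambda\sqrt\beta+1],
\]
or $0$ if there is none. It also emits the bit $\prod_{l\leq J}\sign\scp{g'_l}{x}$. Each index qualifies with probability $K^{-\beta+o(1)}$, so some index does with probability $1-o(1)$. For a unit vector $u$, the decoder can compute
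\[
S(u):=\mathbf 1\{\scp{g_j}{u}\geq a\lambda\}\prod_{l=1}^J\sign\scp{g'_l}{x}\ \sign\scp{g'_l}{u},
\]
with $S(u):=0$ if no index qualified. The component of the selected $g_j$ orthogonal to $x$ is still standard Gaussian. Let $\rho:=\scp xu/\|x\|$ and $A(\rho):=\frac2\pi\arcsin\rho$. The Gaussian tail estimate and the arcsine formula for signs give
\begin{equation}
\label{eq:moments}
\Ebb[S(u)^2\mid x]=K^{-H(\rho)+o(1)},\qquad\Ebb[S(u)\mid x]=A(\rho)^J\,\Ebb[S(u)^2\mid x],
\end{equation}
uniformly for $\rho$ in compact subsets of $(-1,1)$.

\emph{The centroids.} Let $\hat\mu_k:=\mu_k/\|\mu_k\|$. Since $\ln K=o(n)$, with probability $1-o(1)$ we have $\|\mu_k\|^2=(1+o(1))sn$ for all $k$, and $\max_{k\neq l}|\scp{\hat\mu_k}{\hat\mu_l}|=o(1)$. Fix such centroids and a unit vector $u$, and put $t_k:=\scp{\hat\mu_k}{u}$. The following two facts hold uniformly in $u$.

First, an example from cluster $k$ has $\rho=\sqrt r\,t_k+o(1)$, except with a probability smaller than every power of $1/K$. This follows from Gaussian concentration and $\ln K=o(n)$. As $|S(u)|\leq1$, this exception is negligible in what follows.

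Second, for fixed $\zeta>0$ and large $K$, at most $2/\zeta^2$ indices have $|t_k|>\zeta$. Indeed, the Gram matrix of any $\lfloor2/\zeta^2\rfloor+1$ of the $\hat\mu_k$ has norm at most $2$.

\emph{The mean and the variance.} The function $w(t):=H(\sqrt r\,t)-\nu\ln A(\sqrt r\,t)$ is continuous and strictly decreasing on $(0,1]$. Put $t_0:=1-\epsilon^2/2$. Choose constants $w^*$, $\zeta\in(0,\frac12)$ and $\delta'\in(0,\zeta/2)$, in this order, such that
\[
w(1)<w^*<\min\{w(t_0),\,w(1)+\nu\},
\]
\[
\nu\ln\tfrac1{2\zeta}>w^*+2,\qquad H(\sqrt r\zeta)>a^2-\nu,\qquad w(1-\delta'^2/2)<w^* .
\]
Note that $H_1<w^*=H_1+\cl O(\nu)$. Let $h:=K^{-1-w^*}$.

We split $\Ebb S(u)$ over the clusters and use \eqref{eq:moments}. The clusters with $|t_k|\leq\zeta$ contribute $o(h)$ in total, because $|A(\rho)|^J\leq(2\zeta)^J=o(h)$. Those with $t_k<-\zeta$ contribute at most $o(h)$, because $J$ is odd. Each of the boundedly many clusters with $t_k>\zeta$ contributes $K^{-1-w(t_k)+o(1)}$. If $\|u-\hat\mu_k\|\leq\delta'$, then $t_k\geq1-\delta'^2/2$ and $|t_l|\leq\zeta$ for all $l\neq k$. Hence, for large $K$,
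\begin{equation}
\label{eq:gap}
\Ebb S(u)\geq3h\ \text{ if }\min_k\|u-\hat\mu_k\|\leq\delta',\qquad\Ebb S(u)\leq h\ \text{ if }\min_k\|u-\hat\mu_k\|>\epsilon .
\end{equation}
The same splitting and the monotonicity of $H$ give, for all $u$,
\[
\Ebb S(u)^2\leq v:=K^{-a^2+\nu}+K^{-1-H_1+\nu},\qquad\text{where }v\geq h.
\]

\emph{The decoder.} Take a $\delta'$-net of the unit sphere with at most $(3/\delta')^n$ points. Let $N=\lceil Cnv/h^2\rceil$, with $C=C(\delta')$ large enough. By Bernstein's inequality and a union bound, with probability $1-o(1)$ the empirical mean of $S(u)$ differs from $\Ebb S(u)$ by less than $h$ at every net point.

The decoder accepts the net points whose empirical mean is at least $2h$. By \eqref{eq:gap}, every $\hat\mu_k$ has an accepted point within $\delta'<\epsilon$, and every accepted point is within $\epsilon$ of some $\hat\mu_k$. The $\hat\mu_k$ are $\sqrt2-o(1)$ apart. So the accepted points form $K$ groups of diameter at most $\frac12$, at mutual distance more than $0.9$. The decoder outputs $\sqrt{sn}\,u$ for one $u$ in each group. Each error is at most $(\epsilon+o(1))\sqrt{sn}\leq\epsilon\Delta$. Finally, by \eqref{eq:dual},
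\[
N\leq nK^{\cl O(\nu)}\big(K^{2+2H_1-a^2}+K^{1+H_1}\big)=nK^{1+E(\beta)+\cl O(\nu)} .\qedhere
\]
\end{proof}

\paragraph{The role of feedback:}
In the random model and in high enough dimension, the excess of $b^*$ over $\log_2K$ is due to the absence of feedback.

\begin{corollary}
Fix $\eta>0$ and consider the random model with $n\geq K^{1+\eta}$. Suppose that the decoder may broadcast once, with no limit on length, to the sensors that have not yet spoken. Then it can succeed with probability $1-o(1)$, with sensors that emit at most $(1+\eta)\log_2K$ bits each and $\cl O(nK)$ bits in total.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:exp}, with $b=1$ and accuracy $\frac1{10}$, to the first $n'=\lceil\ln^2K\rceil$ coordinates. This uses $K^{2+o(1)}=o(nK)$ bits and locates all projected centroids within $\Delta'/10$, where $\Delta'^2=2sn'$. Broadcast these estimates, and number the clusters accordingly.

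Each later sensor emits the index of the estimate nearest to its projected example. The estimates are at least $(0.8-o(1))\Delta'$ apart, so this index is wrong with probability at most $Ke^{-\Omega(\Delta'^2)}=o(1)$. It is thus a reliable tag of $\lceil\log_2K\rceil$ bits. With probability $1-o(1)$ the mixture lies in $\cl G(0.9\Delta,\Delta)$, and we apply Prop.~\ref{prop:learn} with $m=\lfloor\eta\log_2K\rfloor-1$.
\end{proof}

Without feedback, Theorem~\ref{thm:exp} shows that messages of this length need $nK^{1+\Omega(1)}$ bits in total whenever $\eta<1/s$.

\section{Conclusion}
\label{sec:conclusion}

For balanced, separated sub-Gaussian mixtures in the regime \eqref{eq:regime}, we have shown that sensors without feedback face a sharp threshold at $(1+2n/\Delta^2)\log_2K$ bits per example. Above it, and for $R=\cl O(\Delta)$, the total number of bits is optimal up to a constant if each sensor emits \textit{i)} a hashed quantization of its example, and \textit{ii)} a few universal quantization bits with which the decoder checks its guesses. The \texttt{QCKM} sensor can play both roles, with a message that is longer by a constant factor.

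Several questions remain open. Our decoders take exponential time, and the sensor of Prop.~\ref{prop:tag} is not meant for hardware, so an efficient scheme at the threshold is still missing. Below the threshold, the exponent \eqref{eq:E} is proved exact only for random centroids, and the worst case may be harder. We have also not treated separations of order $\sqrt{\log K}$, or clusters of very unequal weights.

\end{document}
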